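# A Label-Swap Proof of the Error Bound for Deinterleaving Two Renewal Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of a corrected form of the lower bound of Young, Høst-Madsen, and Nosal on the error of separating two independent renewal processes by timing. A label-swap argument yields the exact error of their genie-aided rule and a lower bound on the total error of every timing-only rule. Their inequality is false without restrictions, so it cannot be proved as originally stated. For truncated Gaussian spacings, and rules that use the two labels in the correct proportions, a corrected inequality is proved for all parameters. Their own expression, with its density taken as defined in their derivation, is recovered under an explicit small-jitter condition that covers every case in which they plot it.

**Index Terms**—Deinterleaving, renewal process, error probability, genie-aided bound, source separation.

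## I. INTRODUCTION

Two sources emit impulses at random intervals, and a receiver records the times but not the senders. How often must it name the wrong sender? The question arises with jittered radar pulses, echolocation clicks, and neural spikes.

Several models of deinterleaving have been studied. [2] recovers interleaved finite-memory processes by penalized likelihood, and [3], [4] treat Markov renewal sources. [5] bounds the error for hidden Markov sources by a likelihood ratio test. The closest work is that of Young, Høst-Madsen, and Nosal [1], whose Theorem 2 is a lower bound for two sources with truncated Gaussian spacings. Its derivation expands a likelihood ratio, splits the error event, convolves two conditional densities by computer algebra, and averages over a residual lifetime. We know of no other proof.

This paper replaces those steps with one observation. If the true labels of two neighboring impulses are exchanged, a rule that made $e$ errors on them now makes $2-e$. The neighboring pair and the genie are taken from [1]. The counting step is the classical two-point argument of Le Cam and Assouad [6, Ch. 2]. Woo [7, Theorem 11] uses the same count for matching a Poisson process to a displaced copy.

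**We do not prove [1, Theorem 2] in its unrestricted form, because that form is false** (Section IV). We prove the following instead.

- Proposition 1 gives the exact error of the genie-aided rule. It therefore implies every valid bound obtainable from the genie of [1].
- Theorem 2(a) is a corrected Gaussian bound. It holds for all parameters and all rules that use the labels in the correct proportions.
- Theorem 2(b) recovers the expression of [1] for those rules under the small-jitter condition (5). The density in that expression is read as explained in Section II.

## II. SYSTEM MODEL AND PROBLEM DESCRIPTION

Sources $k=1,2$ are independent stationary renewal processes. The spacings of source $k$ have density $f_k$ and finite mean $m_k$. Let $R_k,R_k'$ be two independent spacings, and put $S_k(t)=P(R_k>t)$.

A rule labels the impulses in $[0,T]$. Let $N_k(T)$ be the expected number of source-$k$ impulses that it mislabels. The per-source and total error probabilities are

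$$
P_{e,k}=\lim_{T\to\infty}\frac{m_kN_k(T)}{T},\qquad
P_e=\frac{m_2P_{e,1}+m_1P_{e,2}}{m_1+m_2}.
$$

If the limits do not exist, the results hold along any subsequence on which they do. A rule is *balanced* if $N_1(T)-N_2(T)=o(T)$, that is, if on average it uses each label in the correct proportion.

In the *truncated Gaussian* case, $f_k(t)\propto e^{-(t-\mu_k)^2/2\sigma_k^2}$ for $t>0$, with $\mu_k,\sigma_k>0$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $Q=1-\Phi$. Define

$$
K_k(\delta)=P(\delta<R_k<R_k'-\delta),\qquad
H_k(\delta)=\frac{K_k(\delta)}{S_k(\delta)S_k(2\delta)}.
$$

Thus $H_k(\delta)$ is the probability that $R_k'-R_k>\delta$, given $R_k>\delta$ and $R_k'>2\delta$. After the substitution $\delta=\sigma_2x$, [1, Theorem 2] asserts that $P_{e,1}\ge B$, where

$$
B=\frac1{\mu_2}\int_0^\infty H_1(\delta)H_2(\delta)\,
Q\!\left(\frac{\delta-\mu_2}{\sigma_2}\right)d\delta. \tag{1}
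$$

In [1], $H_k$ is written as a tail integral of a density $g_{X_k}$, and $X_k$ is defined as a difference of standardized spacings. The closed form given there for $g_{X_k}$ appears to be the density of their *sum*. We follow the definition. Section IV shows that the bound fails under the other reading, even when (5) holds.

We use one standard fact, Campbell's formula for a stationary renewal process $X$ with mean spacing $m$ [8, Ch. 1]. For measurable $h\ge0$,

$$
E\sum_{x\in X}h(x,X)=\frac1m\int_{\mathbb R}E\,h(x,x+X^0)\,dx, \tag{2}
$$

where $X^0$ has an impulse at $0$ and i.i.d. spacings on both sides.

## III. TIMING-BASED SEPARATION OF TWO SOURCES

### A. Theoretical Error Analysis

Impulses at $s$ and $s+\delta$ form a *close pair* if they come from different sources and every other impulse is more than $\delta$ away from both. Distinct close pairs are disjoint.

Call a rule *swap-blind* if its output on a close pair is unchanged when the two true labels of that pair are exchanged. Every timing-only rule is swap-blind (for a randomized rule, condition on its random seed).

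The *genie-aided rule* of [1] is also swap-blind. It is given the correct label of every impulse that belongs to no close pair. For each close pair, it is told all times and all labels outside that pair, and it picks the likelier of the orders $12$ and $21$.

Let the last source-$k$ impulse before a pair be at $s-a_k$, and the first one after it at $s+\delta+b_k$. The pair is close exactly on

$$
\Omega=\{(\delta,a_1,b_1,a_2,b_2):\ \delta>0,\ \ a_1,b_1,a_2,b_2>\delta\}.
$$

According as source $k$ owns the earlier or the later impulse of the pair, its two adjacent spacings have density

$$
u_k=f_k(a_k)f_k(b_k+\delta)\qquad\text{or}\qquad v_k=f_k(a_k+\delta)f_k(b_k).
$$

Put $p=u_1v_2$ and $q=v_1u_2$, and let $W$ list all remaining spacings of both sources. Apply (2) to each source; the change of variables has Jacobian one. Close pairs of orders $12$ and $21$ then have intensities $p/(m_1m_2)$ and $q/(m_1m_2)$ on $\mathbb R\times\Omega$. In both cases $W$ has the same law, which does not depend on the other coordinates.

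These coordinates, together with $W$, determine all impulse times and all labels outside the pair. Hence a swap-blind rule that makes $e\in\{0,1,2\}$ errors on the pair in order $12$ makes $2-e$ errors in order $21$. Counting only errors in close pairs inside $[0,T]$ gives

$$
\begin{aligned}
N_1(T)+N_2(T)&\ge\frac1{m_1m_2}\int_\Omega\int_{0\le s\le T-\delta}E_W\big[ep+(2-e)q\big]\,ds\\
&\ge\frac2{m_1m_2}\int_\Omega (T-\delta)_+\min(p,q).
\end{aligned} \tag{3}
$$

The genie-aided rule takes $e=0$ if $p\ge q$ and $e=2$ otherwise. Apart from at most two pairs straddling the ends of the window, it attains equality in (3) and makes equally many errors on each source. Dividing by $T$ and using monotone convergence proves the following.

**Proposition 1:** *Let $I=\int_\Omega\min(p,q)$. Every swap-blind rule satisfies $P_e\ge 2I/(m_1+m_2)$. Every balanced swap-blind rule satisfies*

$$
P_{e,1}\ge I/m_2 .
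$$

*The genie-aided rule is balanced and attains both bounds.*

For truncated Gaussians, $I$ dominates a one-dimensional integral.

**Theorem 2:** *Suppose the spacings are truncated Gaussian, and let $J=\int_0^\infty K_1(\delta)K_2(\delta)\,d\delta$.*

*(a) For all parameters, $I\ge4J$. Hence every balanced swap-blind rule satisfies*

$$
P_{e,1}\ge \frac{4J}{m_2}. \tag{4}
$$

*(b) If*

$$
\min(\mu_1,\mu_2)\ge 10\,\frac{\max(\sigma_1,\sigma_2)^2}{\min(\sigma_1,\sigma_2)}, \tag{5}
$$

*then $4J/m_2\ge B$. Hence every balanced swap-blind rule satisfies $P_{e,1}\ge B$.*

*The same statements hold with the sources exchanged.*

The Appendix proves both parts. Part (a) takes a few lines. The estimates in part (b) serve only to compare (4) with (1).

We do not claim that the maximum likelihood algorithms of [1] are balanced. They are timing-only, so they satisfy $P_e\ge8J/(m_1+m_2)$. Under (5), they therefore satisfy at least one of the two per-source bounds of [1].

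*Remark:* The Gaussian lower bounds also hold if each source starts at a fixed time. The factor $1/(m_1m_2)$ in (3) is then replaced, in both orders, by $h_1(s-a_1)h_2(s-a_2)$, where $h_k$ is the renewal density. For truncated Gaussian spacings, $h_k(t)\to1/m_k$ as $t\to\infty$ [9, Sec. XI.3], and Fatou's lemma gives the same conclusion.

### B. Performance Comparison

The bound is plotted in [1, Fig. 2] for $\mu_1=1$, $\mu_2=\pi$, and $\sigma_1=\sigma_2=\sigma\le0.1$. All these values satisfy (5). The simulated errors there exceed the bound by a factor of about five.

Fix $\mu_1,\mu_2$, put $\delta=\sigma x$, and let $\sigma\to0$. Apart from truncation, $p$ and $q$ are four-dimensional Gaussian densities with covariance $\sigma^2\mathrm{Id}$ and means $2\delta$ apart. The integral of their minimum is $2Q(x)$. Also, $H_k\to Q(x/\sqrt2)$. Dominated convergence, with (8) and (9) controlling the tail of $B$, gives

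$$
I\sim\sigma\int_0^\infty2Q(x)\,dx=\frac{2\sigma}{\sqrt{2\pi}},\qquad
\mu_2B\sim\sigma\int_0^\infty Q\!\left(\frac{x}{\sqrt2}\right)^{2}dx=\frac{(\sqrt2-1)\sigma}{\sqrt{2\pi}}.
$$

In this limit, Proposition 1 improves on (1) by the factor $2(1+\sqrt2)\approx4.83$, which is close to the reported gap.

## IV. WHY RESTRICTIONS ARE NEEDED

### A. The Rule

Assigning every impulse to source 1 gives $P_{e,1}=0$. No positive per-source bound can therefore hold for all rules.

### B. The Parameters

Every balanced rule has $P_{e,1}=m_1P_{e,2}/m_2\le m_1/m_2$. Balanced timing-only rules exist: choose label 1 at random with probability $m_2/(m_1+m_2)$.

Fix source 2 and the ratio $\mu_1/\sigma_1$, and let $\sigma_1\to0$. Then $P_{e,1}\to0$. For fixed $\delta>0$, condition on $R_1>\delta$ and $R_1'>2\delta$. The overshoots $(R_1-\delta)/\sigma_1^2$ and $(R_1'-2\delta)/\sigma_1^2$ converge to independent exponentials of rates $\delta$ and $2\delta$. Thus $H_1(\delta)\to1/3$, and Fatou's lemma gives $\liminf B>0$. So $P_{e,1}\ge B$ eventually fails for *every* balanced rule, including the genie-aided one.

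The cause is that (1) conditions on a close pair without weighting by its probability. The density for a source-1 impulse to begin a close pair of width $\delta$ is

$$
S_1(\delta)S_1(2\delta)S_2(\delta)S_2(2\delta)/m_2 .
$$

Using this weight in (1) gives $J/m_2$. Theorem 2(a) proves four times that corrected bound.

### C. The Density

Under the sum reading, $H_k$ is replaced by

$$
P(R_k+R_k'>2\mu_k+\delta\mid R_k>\delta,\ R_k'>2\delta),
$$

which equals $1$ for $\delta\ge\mu_k$. The preceding counterexample still applies, and now (5) does not help.

Take $\mu_1=\mu_2=\mu\ge160\sigma_1$ and $\sigma_2=4\sigma_1$. The range $\delta\ge\mu$ alone contributes $\sigma_2/(\mu\sqrt{2\pi})>1.59\,\sigma_1/\mu$ to (1). On the other hand, bounding $\min(p,q)$ by $p$ when $a_1<b_1$, and by $q$ otherwise, gives

$$
I\le2\int_0^\infty K_1(\delta)\,d\delta\le\frac{2}{\Phi(10)^2}\int_0^\infty Q\!\left(\frac{\delta}{\sqrt2\,\sigma_1}\right)d\delta<1.13\,\sigma_1 .
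$$

Since $m_2\ge\mu$, the genie-aided rule violates the sum version of the bound.

## V. CONCLUSION

Exchanging two labels gives the exact genie-aided error, with no convolution or residual-lifetime calculation. For truncated Gaussian spacings and balanced rules, it yields a corrected form of [1, Theorem 2] for all parameters, and the expression (1) under condition (5). That condition is sufficient, and we have not tried to make it sharp.

## APPENDIX
## PROOF OF THEOREM 2

*Part (a).* For truncated Gaussians, $v_k/u_k=e^{\delta(b_k-a_k)/\sigma_k^2}$, so $u_k\le v_k$ exactly when $a_k\le b_k$. Exchanging $a_k$ and $b_k$ exchanges $u_k$ and $v_k$. Therefore

$$
\iint_{a_k,b_k>\delta}\min(u_k,v_k)
=2\iint_{\delta<a<b}f_k(a)f_k(b+\delta)\,da\,db=2K_k(\delta). \tag{6}
$$

Since $\min(u_1v_2,v_1u_2)\ge\min(u_1,v_1)\min(u_2,v_2)$, integration gives $I\ge4J$. Proposition 1 then gives (4). ∎

*Part (b).* Put $\sigma=\min(\sigma_1,\sigma_2)$ and $L=\max(\sigma_1,\sigma_2)^2/\sigma$. Then $\sigma_k\le L$, $\sigma_k^2\le L\sigma$, and $\mu_k\ge10L$. Let $U,V$ be independent standard normal variables. We split (1) at $\delta=4L$.

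For $\delta\le4L$, we have $\mu_k-2\delta\ge2\sigma_k$, so $S_k(\delta)\ge S_k(2\delta)\ge\Phi(2)$. This range contributes at most $J/\Phi(2)^4\le1.1J$ to $\mu_2B$.

For the remaining range, note that $u_k$ integrates to $S_k(\delta)S_k(2\delta)$ over $a_k,b_k>\delta$. Hence (6) gives $H_k\le1/2$. Put $x=\delta/\sigma_2$, $\nu=\mu_2/\sigma_2$, and $z=2x-\nu$, and define

$$
\psi(x)=H_2(\delta)\,Q(x-\nu)=\frac{P(x-\nu<U<V-x)}{Q(z)}.
$$

Because $Q(w)e^{w^2/2}=\int_0^\infty e^{-wy}\phi(y)\,dy$ is decreasing,

$$
Q(w')/Q(w)\le e^{-(w'^2-w^2)/2}\qquad(w'\ge w). \tag{7}
$$

If $0\le x\le2\nu/3$, then $z\le x/2$, and (7) gives

$$
\psi(x)\le\frac{Q(x/\sqrt2)}{Q(x/2)}\le e^{-x^2/8}. \tag{8}
$$

If $x\ge2\nu/3$, then $z\ge\nu/3$. Writing $U=x-\nu+y$ and applying (7),

$$
\int_{2\nu/3}^\infty\psi(x)\,dx
=\int_{2\nu/3}^\infty\!\int_0^\infty\phi(x-\nu+y)\frac{Q(z+y)}{Q(z)}\,dy\,dx
\le\int_0^\infty e^{-\nu y/3}dy=\frac3\nu. \tag{9}
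$$

So the range $\delta>4L$ contributes to $\mu_2B$ at most

$$
\frac12\left(\int_{4L}^\infty e^{-\delta^2/8\sigma_2^2}\,d\delta+\frac{3\sigma_2^2}{\mu_2}\right)
\le\frac12\left(\frac{\sigma_2^2}{L}e^{-2}+0.3\,\sigma\right)\le0.22\,\sigma .
$$

Finally, for $0\le\delta\le\sigma$,

$$
K_k(\delta)\ge P\!\left(V-U>\frac{\delta}{\sigma_k}\right)-P\!\left(U\le\frac{\delta-\mu_k}{\sigma_k}\right)
\ge\frac12-\frac{\delta}{2\sqrt\pi\,\sigma}-Q(9)\ge0.49-0.29\,\frac\delta\sigma .
$$

Jensen's inequality gives $J\ge0.345^2\sigma>0.11\,\sigma$. Combining the two ranges, $\mu_2B\le1.1J+2J=3.1J$. Since $m_2=\mu_2+\sigma_2\phi(\nu)/\Phi(\nu)\le1.1\mu_2$, we obtain $m_2B\le3.41J\le4J$. ∎
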